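# SHARED PROPOSALS: THE EXACT CRITICAL RADIUS FOR ENSEMBLE SCORE SAMPLING AT SMALL NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The adaptive ensemble conditional score filter drives $J$ reverse-diffusion particles with one shared ensemble of $M$ weighted proposals. We determine when such an ensemble can produce $J$ independent posterior samples, allowing arbitrary proposal updates and any number of steps of the exponential integrator. Let $M,J\ge2$, let the posterior be supported in a ball of radius $r$ in $\mathbb R^d$, and confine the proposals to the concentric ball of radius $R$. As the endpoint noise tends to zero, every such posterior can be sampled with vanishing total variation error if $R>r/\kappa$, and some cannot be if $R<r/\kappa$. Here $\kappa$ is an extremal constant for partitions of vectors, of order $\min\{1,\sqrt{M/J+(\log M)/d}\}$. If the proposals may not depend on the reverse particles, $\kappa$ is replaced by half the largest mean width of an $M$-point set in the unit ball. Two proposals therefore suffice when they are spread widely enough. For the standard Gaussian posterior at small fixed noise, proposals of typical norm leave a constant Wasserstein error per coordinate when $M\ll J$ and $\log M\ll d$. The matching construction uses posterior draws, so it shows what sharing can achieve and is not a practical filter.

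## 1 INTRODUCTION

Ensemble data assimilation needs many posterior samples at each observation time. Training-free score filters generate them by reverse diffusion, estimating the score from a weighted set of candidate states. Giving each reverse particle its own candidates is expensive. The adaptive ensemble conditional score filter (AECSF) of Zhang et al. (2026) instead shares one set of proposals among all particles and lets the particles guide its evolution.

The analysis of AECSF passes through the score. It shows that a fixed proposal measure gives the exact score only if it equals the tempered reference distribution. It also proves consistency, relative to a numerical reference, as the number of proposals grows, and it bounds the endpoint error in terms of conditional-mean errors. These results leave open how far sharing can be pushed. Errors made at different steps can cancel, so an inaccurate score does not rule out an accurate output. Guided proposals also depend on the queries, so the usual lower bounds for importance sampling do not apply.

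We study the output law directly. The limiting resource is a combination of the number of proposals and their distance from the posterior, and its critical value can be found exactly. The main contributions are:

- For posteriors supported in a ball and vanishing endpoint noise, we identify the critical proposal radius for every $M,J\ge2$ and every $d$, with and without guidance (Theorem 1). The lower bound covers every update rule. Above the threshold, the joint output law converges in total variation.
- We evaluate both thresholds up to absolute constants. When $M$ divides $J$ and $d\ge J$, the guided threshold is $r\sqrt{J/M}\,(1+O(M^{-1}\log M))$ (Theorem 3).
- For Gaussian posteriors, we obtain nearly matching bounds at small fixed noise as $d\to\infty$ (Theorem 4). In fixed dimension $d\ge2$ and at vanishing noise, deterministic moving proposals confined to the posterior's ball have minimax Wasserstein error of order $M^{-2/(d-1)}$. A fixed $M$-point measure cannot beat order $M^{-1/d}$ (Corollary 5).

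## 2 RELATED WORK

**Monte Carlo scores.** The ensemble score filter estimates a forecast score from forecast members (Bao et al., 2024). Huang et al. (2024) and Young et al. (2026) use auxiliary samples for each reverse trajectory and control the output through score errors. Sample-size lower bounds for importance sampling concern independent draws from a given proposal law (Chatterjee & Diaconis, 2018). Approximation by one finite measure is the subject of quantization theory (Graf & Luschgy, 2000). None of these results determines what a shared, moving ensemble can output.

**Control of point configurations.** Neural differential equations can steer finitely many points simultaneously (Ruiz-Balet & Zuazua, 2023), and attention dynamics can interpolate between measures (Geshkovski et al., 2024). Our Lemma B.2 borrows the idea of successive half-space moves from Ruiz-Balet and Zuazua. In our setting the same vectors must both select the particles and move them, and noise is present. The main issue is to attain the exact optimal speed under these constraints. We use an $\ell_p$ potential of the kind familiar from online learning (Cesa-Bianchi & Lugosi, 2006).

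**Sums of vectors.** Our constant is a worst-case value of the spherical $k$-means objective (Dhillon & Modha, 2001). Related extremal problems concern large subset sums and signed sums (Kaufman & Rickert, 1966; Ambrus & González Merino, 2021). The comparison with mean width by rotation averaging is classical in that literature. The exponent $2/(d-1)$ is the usual one for approximation by polytopes (Dudley, 1974).

## 3 SAMPLING PROBLEM AND SHARED-PROPOSAL FORMULATION

Fix one assimilation time, with posterior $\pi$ on $\mathbb R^d$ and a positive likelihood. Reverse diffusion stops at noise variance $\sigma^2>0$. Its ideal output is $\pi_\sigma^{\otimes J}$, where $\pi_\sigma=\pi*\mathcal N(0,\sigma^2I_d)$.

We use the normalized signal-to-noise ratio $s\in[0,1]$ as time. In these coordinates the AECSF reverse equation is $dY=D(Y)\,ds+\sigma\,dB$, with conditional-mean estimate

$$D(y)=\frac{\sum_m z_m e^{\ell_m(y)/\sigma^2}}{\sum_m e^{\ell_m(y)/\sigma^2}},\qquad \ell_m(y)=\langle z_m,y\rangle+b_m. \tag{1}$$

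The $z_m$ are the proposals. Choosing their weights is equivalent to choosing the offsets $b_m$. Appendix A gives the derivation.

A *scheme* chooses a grid $0=s_0<\dots<s_K=1$ and, at each step, an ensemble of at most $M$ pairs $(z_{k,m},b_{k,m})$. With $h_k=s_{k+1}-s_k$ and independent Brownian motions $B^j$, it runs

$$Y^j_0=0,\qquad Y^j_{k+1}=Y^j_k+h_kD_k(Y^j_k)+\sigma\big(B^j_{s_{k+1}}-B^j_{s_k}\big),\qquad j\le J. \tag{2}$$

Its output is $(Y^1_K,\dots,Y^J_K)$. Equation (2) integrates the linear part of the reverse equation exactly, whereas Zhang et al. use Euler–Maruyama. All our statements concern (2).

A scheme may know $\pi$ and use external randomness independent of the $B^j$. It is

- *guided* if each ensemble may also depend on the current and past positions of all particles;
- *unguided* if the ensembles depend only on the external randomness;
- *deterministic* if they are fixed in advance.

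The grid depends only on the external randomness, and is fixed for a deterministic scheme. The resampling and Langevin rules of AECSF are guided in this sense.

Write $\mathbb B_R$ for the closed centered ball of radius $R$, and $\mathcal P_r$ for the probability laws on $\mathbb B_r$. A scheme has *radius* $R$ if all its proposals lie in $\mathbb B_R$. Any other common center can be used by translation.

## 4 THE CRITICAL PROPOSAL RADIUS

### 4.1 THE THRESHOLD

For $v=(v_1,\dots,v_J)\in(\mathbb R^d)^J$, define

$$V_M(v)=\max_{z_1,\dots,z_M\in\mathbb B_1}\sum_j\max_m\langle z_m,v_j\rangle=\max_{S_1,\dots,S_M}\sum_m\Big|\sum_{j\in S_m}v_j\Big|. \tag{3}$$

The last maximum is over partitions of $\{1,\dots,J\}$, with empty parts allowed. With $U$ uniform on the unit sphere, set

$$\kappa_{M,J,d}=\min_{\sum_j|v_j|=1}V_M(v),\qquad w_{M,d}=\max_{z_1,\dots,z_M\in\mathbb B_1}\mathbb E\max_m\langle z_m,U\rangle. \tag{4}$$

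Thus $2w_{M,d}$ is the largest mean width of $M$ points in the unit ball. Padding with zero vectors shows that $\kappa_{M,J,d}$ is nonincreasing in $J$. Averaging over rotations of an optimizer for $w_{M,d}$ gives

$$w_{M,d}\le\kappa_{M,J,d}\le1. \tag{5}$$

**Theorem 1 (critical radius).** *Fix $M,J\ge2$, $d\ge1$ and $r,R>0$. Let $c=\kappa_{M,J,d}$ for guided schemes and $c=w_{M,d}$ for unguided schemes.*

*(a) If $R>r/c$, then for every $\pi\in\mathcal P_r$ there are schemes of radius $R$ whose output laws $P_\sigma$ satisfy $\mathrm{TV}(P_\sigma,\pi_\sigma^{\otimes J})\to0$ as $\sigma\to0$.*

*(b) If $R<r/c$, there is $\pi\in\mathcal P_r$ such that no sequence of schemes of radius $R$ with $\sigma\to0$ has output laws converging even weakly to $\pi^{\otimes J}$.*

### 4.2 NECESSITY

Each $D_k(Y_k^j)$ is a convex combination of the same proposals. Summing (2) therefore gives, on every sample path and for every $v$,

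$$\sum_j\langle v_j,Y^j_K-\sigma B^j_1\rangle\le V_M(v)\sum_kh_k\max_m|z_{k,m}|. \tag{6}$$

*Proof of Theorem 1(b).* For guided schemes, take a minimizer $v$ in (4) and write $v_j=|v_j|u_j$ with unit vectors $u_j$. Let $\pi=J^{-1}\sum_j\delta_{ru_j}$. The open set

$$\Big\{y:\sum_j\langle v_j,y_j\rangle>\tfrac12(r+Rc)\Big\}$$

contains $(ru_1,\dots,ru_J)$, so its $\pi^{\otimes J}$-probability is at least $J^{-J}$. By (6), the output satisfies $\sum_j\langle v_j,Y_K^j\rangle\le Rc+\sigma\sum_j\langle v_j,B_1^j\rangle$. Its probability of lying in this set therefore tends to zero, which excludes weak convergence.

For unguided schemes, let $\pi$ be the law of $rU$. Given the external randomness, the particles are independent with a common law $\mu$, and the proposals are fixed. In any coupling of one particle with $U$,

$$\mathbb E\langle U,D_k(Y_k)\rangle\le\mathbb E\max_m\langle U,z_{k,m}\rangle\le Rc.$$

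Since $|rU-Y_K|\ge r-\langle U,Y_K\rangle$, it follows that

$$W_1(\mu,\pi)\ge r-Rw_{M,d}-\sigma\sqrt d. \tag{7}$$

Suppose the law of two particles converges weakly to $\pi\otimes\pi$. For bounded continuous $f$, we then have $\mathbb E\mu(f)\to\pi(f)$ and $\mathbb E\mu(f)^2\to\pi(f)^2$. Hence $\mu(f)\to\pi(f)$ in probability. Using a countable convergence-determining family, $\mu\to\pi$ weakly almost surely along a subsequence. The second moment of $\mu$ is at most $(R+\sigma\sqrt d)^2$, so $W_1(\mu,\pi)\to0$ along that subsequence. This contradicts (7). ∎

### 4.3 SUFFICIENCY

Inequality (6) would hold even if each particle could be assigned any proposal. In (1), the assignment is dictated by the particle's position. The next result shows that this restriction costs nothing in the worst case. Throughout, $C$ denotes an absolute constant.

**Proposition 2 (steering).** *Let $M,N\ge2$, $J\ge1$ and $0<\delta\le1$. Suppose $x_1,\dots,x_N\in\mathbb R^d$ satisfy*

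$$|x_i|\le\kappa_{M,N,d}-\delta,\qquad |x_i-x_l|\ge\delta\quad(i\ne l),$$

*and let $\sigma\le(\delta/N)^{60}$. Let the labels $I_1,\dots,I_J\in\{1,\dots,N\}$ be either*

*(i) a uniformly random ordering of a prescribed list containing every label, or*

*(ii) independent with prescribed positive probabilities $p_1,\dots,p_N$.*

*There is a scheme of radius one with at most $CN^5/\delta^3$ steps whose output is within total variation distance $CJ(J+N)\sigma^{1/12}$ of $(x_{I_j}+\sigma G_j)_{j\le J}$. Here the $G_j$ are standard Gaussian vectors, independent of each other and of the labels. The scheme is guided in case (i) and deterministic in case (ii).*

The construction has three stages. The earliest noise assigns labels and places the particles on a line. Two-proposal moves unfold that line into a small configuration. A final stage expands the configuration at essentially the optimal speed. We design this last stage backward in time, where each point only needs to approach the origin and its direction of travel is unimportant. Appendix B gives the proof.

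*Proof of Theorem 1(a).* Rescale so that $R=1$. For the guided scheme, draw $Z_1,\dots,Z_J$ independently from $\pi$. Let $\alpha(\delta)$ be the probability that some $|Z_j|$ exceeds $\kappa_{M,J,d}-\delta$, or that two unequal draws are less than $\delta$ apart.

Outside this event, apply case (i) to the distinct values and their multiplicities. If there is only one value, using it as the sole proposal is exact. On the exceptional event, use the sole proposal $0$. A random ordering of an independent sample has the same law as the sample. Restoring $R$, with the distances in $\alpha$ measured in units of $R$, we obtain

$$\mathrm{TV}(P_\sigma,\pi_\sigma^{\otimes J})\le\alpha(\delta)+CJ^2(\sigma/R)^{1/12}\qquad\text{if }\sigma/R\le(\delta/J)^{60}. \tag{8}$$

When $r<R\kappa_{M,J,d}$, we have $\alpha(\delta)\to0$ as $\delta\to0$. This proves the guided claim.

For the unguided scheme, draw $L$ samples from $\pi$ and apply case (ii) to their empirical measure. By (5), its radius condition holds for every number of distinct values once $\delta\le w_{M,d}-r$. Sampling $J$ times from this empirical measure differs from $\pi^{\otimes J}$ by at most $J^2/L$ in total variation, because repeated indices have at most that probability. Let $\sigma\to0$, then $\delta\to0$, and finally $L\to\infty$. ∎

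The bound (8) holds for any $\pi$. Neither the noise condition nor the step count depends on the dimension.

### 4.4 SIZE OF THE CONSTANTS

Write $H_M=\sum_{i\le M}1/i$. The symbol $\asymp$ denotes equality up to absolute constant factors, and $\asymp_d$ allows the factors to depend on $d$.

**Theorem 3 (partition bounds).** *For $M\ge2$ and all $J,d\ge1$,*

$$\kappa_{M,J,d}\asymp\min\Big\{1,\sqrt{\frac MJ+\frac{\log M}d}\Big\},\qquad w_{M,d}\asymp\min\Big\{1,\sqrt{\frac{\log M}d}\Big\}. \tag{9}$$

*Moreover,*

$$\kappa_{M,J,d}\ge\frac{1-H_M/M}{\sqrt{\lceil J/M\rceil}}, \tag{10}$$

*and $\kappa_{M,J,d}\le\sqrt{M/J}$ if $d\ge J$. For fixed $d\ge2$, $1-w_{M,d}\asymp_d M^{-2/(d-1)}$.*

The proof is in Appendix C.1. Theorems 1 and 3 measure the value of guidance. For $\log M\le d$, it reduces the critical radius by a factor of order $\sqrt{1+Md/(J\log M)}$. The gain is therefore bounded once $J\ge Md/\log M$.

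## 5 EXAMPLES

The failure in Theorem 1(b) can be small for fixed $J$. For instance, its guided proof uses an event whose probability may be only $J^{-J}$. The following results give errors of constant size.

### 5.1 GAUSSIAN POSTERIORS AT FIXED ENDPOINT NOISE

Measure the joint error per particle and per coordinate by

$$\mathcal W=(Jd)^{-1/2}\,W_2(P_\sigma,\pi_\sigma^{\otimes J}).$$

To include unbounded proposals, such as Langevin iterates, define the *inflation* $\lambda$ of a scheme by

$$\lambda^2d=\mathbb E\Big(\sum_kh_k\max_m|z_{k,m}|\Big)^2.$$

A scheme of radius $\lambda\sqrt d$ has inflation at most $\lambda$.

**Theorem 4 (Gaussian trade-off).** *Let $\pi=\mathcal N(0,I_d)$, $2\le M\le J$ and $\sigma>0$.*

*(a) Every guided scheme with inflation at most $\lambda$ satisfies*

$$\mathcal W\ge\sqrt{1+\sigma^2}-\sigma-\lambda\Big(\sqrt{M/J}+3\sqrt{(\log M)/d}\Big).$$

*(b) Fix $M,J,\sigma$ and $\lambda>\sqrt{\lceil J/M\rceil}/(1-H_M/M)$. As $d\to\infty$, there are guided schemes of radius $\lambda\sqrt d$, with a bounded number of steps, for which $\mathrm{TV}(P_\sigma,\pi_\sigma^{\otimes J})\to0$ and $\mathcal W\to0$.*

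When $M$ divides $J$, the necessary and sufficient inflations as $d\to\infty$ differ by the factor $(\sqrt{1+\sigma^2}+\sigma)/(1-H_M/M)$. This tends to one as $\sigma\to0$ and $M\to\infty$.

Proposals of typical posterior norm have $\lambda\approx1$. For example, take $d=10^4$, $M=20$, $J=320$, $\sigma=0.1$ and $\lambda\le1.05$. Then $\mathcal W\ge0.58$, whatever the update rule and the number of steps.

### 5.2 DETERMINISTIC ENSEMBLES IN FIXED DIMENSION

A deterministic scheme produces independent particles for all $J$ at once. Its error is described by the law $\mu_\sigma$ of one particle.

**Corollary 5 (exact minimax error).** *For $M\ge2$, with the infimum over deterministic schemes of radius $R$,*

$$\lim_{\sigma\to0}\ \sup_{\pi\in\mathcal P_r}\ \inf\ W_2(\mu_\sigma,\pi_\sigma)=(r-Rw_{M,d})_+.$$

For $R=r=1$ and fixed $d\ge2$, this error has order $M^{-2/(d-1)}$. By comparison, exact reverse diffusion for a fixed $M$-point measure outputs an $M$-component Gaussian mixture. As $\sigma\to0$, its error for the uniform law on the ball is at least of order $M^{-1/d}$, since $M$ balls of radius $(2M)^{-1/d}$ cover at most half the volume. Moving the proposals thus more than doubles the exponent.

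Appendix C.2 proves both results.

## 6 DISCUSSION AND CONCLUSION

Proposal count alone does not limit the small-noise accuracy of a shared ensemble. With $M=2$, all estimated conditional means lie on one segment at every step, yet the output can approach $J$ independent draws from any compactly supported posterior. The price is distance from the posterior, and Theorem 1 gives its exact worst-case value.

For high-dimensional Gaussian posteriors, proposals of typical norm must instead be about as numerous as the particles, unless their number is exponential in the dimension. The main AECSF experiments use $M=J$, where our guided bound gives no obstruction. Theorem 4 shows that this ratio cannot be reduced substantially by better resampling or longer runs.

The construction uses posterior draws and solves the partition problem (3). It does not show that the AECSF update rule attains the threshold, or that any efficient rule does. We have not optimized the powers in Proposition 2, and Theorem 1 does not cover equality at the threshold.

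## A CHANGE OF VARIABLES

We use the standard stochastic-localization coordinates (Montanari, 2023). Let the noising law be $\mathcal N(a_\tau z,\sigma_\tau^2I_d)$, with $a_0=1$ and $\sigma_0=\sigma$. Put

$$f=\partial_\tau\log a_\tau,\qquad \beta=\partial_\tau\sigma_\tau^2-2f\sigma_\tau^2.$$

In reverse time $t=1-\tau$, the equation with score estimate $(a_\tau D-x)/\sigma_\tau^2$ is

$$dx=\big[-fx+\beta(a_\tau D-x)/\sigma_\tau^2\big]dt+\sqrt\beta\,d\widetilde B.$$

Set $q=a_\tau/\sigma_\tau^2$, $Y=\sigma^2qx$ and $s=\sigma^2a_\tau q$. Then

$$dq/dt=q(f+\beta/\sigma_\tau^2),\qquad ds/dt=\sigma^2q^2\beta.$$

Hence $dY=D\,ds+\sigma\,dB$. At the endpoint, $s=1$ and $Y=x$.

For proposal weights $\omega_m$, likelihood $g$ and tempering exponent $\rho$, AECSF uses conditional weights proportional to

$$\omega_m\,g(z_m)^{1-\rho}\exp\big(-|x-a_\tau z_m|^2/(2\sigma_\tau^2)\big).$$

These are the weights in (1), with $b_m=\sigma^2\log(\omega_mg(z_m)^{1-\rho})-s|z_m|^2/2$. Since $g>0$, all offsets are available up to an irrelevant common constant.

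Starting from independent standard Gaussians at $\sigma_\tau=1$ corresponds to $Y\sim\mathcal N(0,\sigma^2sI_d)$ at a small positive time $s$. In (2), this is obtained by using the sole proposal $0$ until that time. We call such a step *idle*.

## B PROOF OF THE STEERING PROPOSITION

Write $\kappa=\kappa_{M,N,d}$. Replace $M$ by $\min(M,N)$, which does not change $\kappa$. All proposals will lie in the span $E$ of the $x_i$, whose dimension is $k\le N$. Noise orthogonal to $E$ does not affect (1). The choices below can be made Borel measurably in the data.

A *plan with margin* $\mu$ consists of $N$ continuous paths $y_i(s)$ in $E$ and a division of a time interval into finitely many pieces. Each piece has a fixed ensemble of at most $M$ proposals in $E\cap\mathbb B_1$. On that piece, each path has an index $m(i)$ such that

$$\dot y_i=z_{m(i)},\qquad \ell_{m(i)}(y_i(s))\ge\ell_m(y_i(s))+\mu\quad\text{for all }m\ne m(i).$$

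We use the parameters

$$r_0=\frac\delta{40N},\qquad \gamma=\frac{\delta r_0}{8N},\qquad \mu=\frac\gamma{4N^3},\qquad h=\frac{\delta\mu}2,\qquad \Delta=\frac\mu{N^4}.$$

### B.1 EXPANSION AT THE CRITICAL SPEED

**Lemma B.1.** *There is a plan with margin $\mu$, duration at most $1-\delta/4$ and at most $1/h$ pieces that ends at $(x_i)$. Its starting points $q_i$ lie in $\mathbb B_{r_0}$ and are at least $\mu$ apart.*

*Proof.* We construct the plan backward from $(x_i)$. Let

$$p=5N/\delta,\qquad \Phi(y)=\Big(\sum_i|y_i|^p\Big)^{1/p}.$$

Since $N^{1/p}\le1+\delta/4$, we have $\Phi(x)\le\kappa-3\delta/4$. Differentiation and Hölder's inequality give, for $y\ne0$,

$$\nabla^2\Phi(y)[u,u]\le(p-1)\Phi(y)^{1-p}\sum_i|y_i|^{p-2}|u_i|^2\le p\,\frac{\Phi(u)^2}{\Phi(y)}. \tag{11}$$

Suppose the current configuration satisfies $\Phi(y)>r_0$. The components of $\nabla\Phi(y)$ are

$$v_i=\theta_iy_i,\qquad \theta_i=|y_i|^{p-2}/\Phi(y)^{p-1}\in[0,1/r_0].$$

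They satisfy $\sum_i|v_i|\ge\sum_i(|y_i|/\Phi(y))^p=1$. By (4), there are $z_1,\dots,z_M\in E\cap\mathbb B_1$ with

$$\sum_i\theta_i\max_m\langle z_m,y_i\rangle\ge\kappa. \tag{12}$$

Choose the offsets independently and uniformly in $[0,\gamma]$. For given $i$ and $m\ne m'$, the probability that $|\ell_m(y_i)-\ell_{m'}(y_i)|<2\mu$ is at most $4\mu/\gamma$. There are at most $N^3/2$ such comparisons, so their union has probability at most $1/2$. Fix offsets for which none occurs.

Let $m(i)$ maximize $\ell_m(y_i)$, and put $u_i=z_{m(i)}$. The offsets lose at most $\gamma$ in each maximum in (12). Therefore

$$\sum_i\langle v_i,u_i\rangle\ge\kappa-N\gamma/r_0=\kappa-\delta/8.$$

Move from $y$ to $y-hu$. Along this segment each difference $\ell_m-\ell_{m'}$ changes by at most $2h\le\mu$. Read forward in time, the segment is thus a piece with margin $\mu$.

We have $\Phi(u)\le2$, so $\Phi\ge r_0/2$ on the segment. By (11),

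$$\Phi(y-hu)\le\Phi(y)-h(\kappa-\delta/8)+4ph^2/r_0\le\Phi(y)-h(\kappa-\delta/4).$$

Repeat until $\Phi\le r_0$. The total duration is at most

$$\frac{\kappa-3\delta/4}{\kappa-\delta/4}+h\le1-\frac\delta2+h\le1-\frac\delta4.$$

It remains to check separation. If two points use the same index in a step, their difference is unchanged. If they use different indices, adding their margin inequalities at the new positions gives

$$\langle z_{m(i)}-z_{m(l)},y_i-y_l\rangle\ge2\mu,$$

so their distance is at least $\mu$. The initial separation is $\delta\ge\mu$, and induction completes the proof. ∎

### B.2 UNFOLDING A LINE

**Lemma B.2.** *Let $q_1,\dots,q_N\in E\cap\mathbb B_{r_0}$ be at least $\mu$ apart, and let $0<\eta\le\Delta^2/4$. After renumbering, there are a unit vector $e_1\in E$ and a plan from $((i-1)\eta e_1)_i$ to $(q_i)_i$. The plan has margin $\eta/4$, duration at most $\delta/8$ and at most $N^2$ pieces.*

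*Proof.* Suppose the projections of the current points on a unit vector $u$ have a gap of length $a$. Use the proposals $\{0,u\}$, with the threshold at the midpoint of the gap. This moves the upper group along $u$ for any chosen duration and leaves the lower group fixed. Its margin is $a/2$. We call this a *cut*.

There is an orthonormal basis $e_1,\dots,e_k$ of $E$ in which every coordinate of every $q_i-q_l$, $i\ne l$, has magnitude at least $\Delta$. Indeed, a uniform unit vector in $\mathbb R^k$ satisfies $\Pr(|U_1|\le t)\le t\sqrt k$. A random basis therefore fails with probability at most $k(N^2/2)\sqrt k\,N^{-4}<1$.

Number the points by increasing first coordinate. Obtain $\widetilde q_i$ from $q_i$ by multiplying all other coordinates by $\Delta/8$, and put $f_i=\widetilde q_{i+1}-\widetilde q_i$. Each $f_i$ has first coordinate at least $\Delta$ and orthogonal part of norm at most $\Delta/4$. Hence all vectors $f_i$ and $f_i-\eta e_1$ make an angle smaller than $30^\circ$ with $e_1$.

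For $i=1,\dots,N-1$, move the points $i+1,\dots,N$ by $f_i-\eta e_1$. Before this move, each consecutive difference is either $\eta e_1$ or some $f_l$. Its projection on the unit direction of the move is at least $\eta/2$. The move is therefore a cut with margin $\eta/4$. These cuts take total time at most $4r_0$ and produce a translate of $(\widetilde q_i)$.

Next, for each $a=2,\dots,k$, use $N-1$ cuts along $e_a$ to restore the consecutive gaps in coordinate $a$. Their margins are at least $\Delta^2/16\ge\eta/4$. Each coordinate takes time at most $2r_0$.

The result is a translate of $(q_i)$, and point $1$ lies within $2(k-1)r_0$ of the origin. One step with a single proposal corrects the translation in time at most $(2k-1)r_0$. The total duration is at most $(4k+1)r_0\le\delta/8$, and there are at most $k(N-1)+1\le N^2$ pieces. ∎

### B.3 LABEL ASSIGNMENT AND TOTAL VARIATION

Set $\eta=\sigma^{3/4}$ and $s_*=\sigma^{1/2}$. Since $\Delta=\delta^2/(1280N^9)$ and $N\ge2$, the assumption $\sigma\le(\delta/N)^{60}$ implies

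$$\eta\le\Delta^2/4,\qquad s_*+N\eta\le\delta/8,\qquad \eta/8\ge\sigma^{4/3}.$$

The two lemmas give a plan from $((i-1)\eta e_1)_i$ to $(x_i)_i$, with margin $\eta/4$ and duration at most $1-\delta/8$.

**The scheme.** Idle until $s_*$. The coordinates $\xi_j=\sigma\langle e_1,B^j_{s_*}\rangle$ are independent centered Gaussians with standard deviation $\sigma^{5/4}$. Choose thresholds $t_1<\dots<t_{N-1}$ and define

$$I_j=1+\#\{i:\xi_j>t_i\}.$$

In case (i), use midpoints between consecutive order statistics, chosen to give the prescribed multiplicities. In case (ii), use the Gaussian quantiles corresponding to $(p_i)$. In both cases the labels have the required law.

For $i=N-1,\dots,1$, take a step of duration $\eta$ with proposals $\{0,e_1\}$ and offsets $\{0,-t_i\}$. Call these the *labeling steps*. Then use the ensembles of the plan, one step per piece, and idle until time $1$. The number of steps is at most $CN^5/\delta^3$.

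**An ideal chain.** Define a comparison chain with the same noise and prescribed drifts. In labeling step $i$, particle $j$ has drift $e_1\mathbf 1\{I_j>i\}$. During the plan it has the velocity of path $I_j$, and during idle steps it has drift zero. Its position during the plan is exactly $y_{I_j}(s)+\sigma B_s^j$. Its endpoint is $x_{I_j}+\sigma B_1^j$.

Consider the following conditions, for all particles and thresholds:

1. $|\xi_j-t_i|\ge2\sigma^{4/3}$.
2. $\sigma|\langle e_1,B_s^j-B_{s_*}^j\rangle|\le\sigma^{4/3}$ for $s_*\le s\le s_*+N\eta$.
3. The projection of $\sigma B_s^j$ on $E$ has norm at most $\eta/16$ for $s\le1$.

The bound on the Gaussian density shows that condition 1 fails with probability at most $CJ(J+N)\sigma^{1/12}$. In case (i), apply it to the differences $\xi_j-\xi_{j'}$. By Doob's maximal inequality, conditions 2 and 3 fail with probabilities at most $JN\sigma^{1/12}$ and $256JN\sigma^{1/2}$.

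When all three hold, the prescribed proposal exceeds every competitor in $\ell_m$ by at least $\sigma^{4/3}$, at every step of the ideal chain. For the labeling steps this follows from conditions 1 and 2, because particles already moved have only moved farther above the remaining thresholds. During the plan, the margin is at least $\eta/4-2\eta/16$. By (1), $D_k$ evaluated at the ideal position is then within

$$\varepsilon=2N\exp(-\sigma^{-2/3})$$

of the prescribed drift.

**Comparison of the chains.** Call a path *bad* if this last property fails at some step for some particle. Define a third chain that uses $D_k$ whenever it is within $\varepsilon$ of the prescribed drift, and otherwise uses the prescribed drift. Under common noise it agrees with the actual chain unless its path is bad.

The chain rule for Gaussian transitions bounds the relative entropy of the ideal chain with respect to the third chain by

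$$\sum_k\frac{Jh_k\varepsilon^2}{2\sigma^2}=\frac{J\varepsilon^2}{2\sigma^2}.$$

By Pinsker's inequality, their total variation distance is at most $t=\varepsilon\sqrt J/(2\sigma)$. Consequently,

$$\mathrm{TV}(\text{actual},\text{ideal})\le\Pr(\text{ideal path is bad})+2t\le CJ(J+N)\sigma^{1/12}.$$

Finally, the labels depend on the noise only through $\xi=(\xi_j)$. Given $\xi$, the $e_1$-coordinate of $\sigma B_1^j$ has law $\mathcal N(\xi_j,\sigma^2(1-s_*))$, and the other coordinates keep their original law. The expected relative entropy of this joint conditional law with respect to $\mathcal N(0,\sigma^2I_{Jd})$ is

$$-\tfrac J2\log(1-s_*)\le Js_*.$$

Replacing the endpoint noises by independent Gaussians therefore costs at most $\sqrt{J/2}\,\sigma^{1/4}$ in total variation. This proves Proposition 2. ∎

## C PARTITION BOUNDS AND PROOFS FOR THE EXAMPLES

We use three standard facts about a standard Gaussian vector $G$ (Boucheron et al., 2013).

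- If $f_1,\dots,f_n$ are $L$-Lipschitz, then $\mathbb E\max_if_i(G)\le\max_i\mathbb Ef_i(G)+L\sqrt{2\log n}$.
- An $L$-Lipschitz function of $G$ has variance at most $L^2$.
- If $z_1,\dots,z_n$ are at least distance one apart, then $\mathbb E\max_i\langle z_i,G\rangle\ge C^{-1}\sqrt{\log n}$ (Sudakov's inequality).

In dimension $d$, we also have $\sqrt{d/2}\le\mathbb E|G|\le\sqrt d$.

### C.1 PROOF OF THEOREM 3

**Lower bound for partitions.** Fix $n\ge1$, and set

$$\beta_i=\sqrt{1-1/i},\qquad c_i=\frac1i\sum_{l\le i}\beta_l.$$

The sequence $c_i$ is nondecreasing. We show that any list of $in$ vectors satisfies

$$\sqrt n\,V_i(v)\ge c_iT,\qquad T=\sum_j|v_j|. \tag{13}$$

The case $i=1$ is trivial. For $i\ge2$, choose a uniformly random $n$-subset $S$ of the indices. Put

$$v_S=\sum_{j\in S}v_j,\qquad T_S=\sum_{j\in S}|v_j|,\qquad Q=\sum_j|v_j|^2.$$

Then

$$\mathbb E|v_S|^2=\frac Qi+\frac{n-1}{i(in-1)}\Big(\Big|\sum_jv_j\Big|^2-Q\Big)\ge\beta_i^2\frac Qi\ge\frac{\beta_i^2}n\,\mathbb ET_S^2.$$

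Since $T=i\,\mathbb ET_S\le i\|T_S\|_{L^2}$, Minkowski's inequality gives

$$\big\|c_{i-1}T_S+(c_i-c_{i-1})T\big\|_{L^2}\le\big(ic_i-(i-1)c_{i-1}\big)\|T_S\|_{L^2}=\beta_i\|T_S\|_{L^2}\le\sqrt n\,\|v_S\|_{L^2}.$$

Some $S$ therefore satisfies $\sqrt n\,|v_S|\ge c_{i-1}T_S+(c_i-c_{i-1})T$. Use it as one part and apply the induction hypothesis to its complement. The complement contributes at least $c_{i-1}(T-T_S)$, which proves (13).

Take $n=\lceil J/M\rceil$ and pad with zero vectors. Since $c_M\ge1-H_M/M$, we obtain (10).

**Upper bound for partitions.** If $d\ge J$, orthonormal vectors give $V_M\le\sqrt{MJ}$, so $\kappa_{M,J,d}\le\sqrt{M/J}$.

For general $d$, let $G=(G_1,\dots,G_J)$ be standard Gaussian. For each of the $M^J$ partitions, the last sum in (3) is $\sqrt J$-Lipschitz and has mean at most $\sum_m\sqrt{d|S_m|}\le\sqrt{MJd}$. The first two Gaussian facts give

$$\|V_M(G)\|_{L^2}\le\sqrt{MJd}+J\sqrt{2\log M}+\sqrt J\le J\sqrt d\Big(\sqrt{\frac MJ}+3\sqrt{\frac{\log M}d}\Big). \tag{14}$$

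Also $\mathbb EV_M(G)\ge\kappa_{M,J,d}\,J\,\mathbb E|G_1|$. This proves the upper bound on $\kappa$ in (9).

**Mean width.** The norm and direction of a standard Gaussian vector are independent, so

$$\mathbb E\max_m\langle z_m,U\rangle=\frac{\mathbb E\max_m\langle z_m,G_1\rangle}{\mathbb E|G_1|}.$$

The first Gaussian fact gives the upper bound on $w$ in (9). By a volume argument, the unit sphere contains at least $\max(2,e^{d/C})$ points at mutual distance at least one. Sudakov's inequality, applied to at most $M$ of them, gives the lower bound. Combining it with (5), (10) and $1-H_M/M\ge1/4$ completes (9).

Finally, for $|z|\le1=|u|$,

$$1-\langle z,u\rangle\ge\tfrac12|z-u|^2,$$

with equality if $|z|=1$. An $M$-point net of the sphere has covering radius $O_d(M^{-1/(d-1)})$. Conversely, $M$ balls whose radius is a sufficiently small multiple of $M^{-1/(d-1)}$ cover at most half the sphere. Hence $1-w_{M,d}\asymp_dM^{-2/(d-1)}$. ∎

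### C.2 PROOFS OF THEOREM 4 AND COROLLARY 5

*Proof of Theorem 4.* For (a), couple the output in any way with $Z_j=\sqrt{1+\sigma^2}\,G_j$, where the $G_j$ are independent standard Gaussians. Extend the coupling to the whole run. By Cauchy–Schwarz, its normalized root-mean-square cost is at least

$$\frac1{Jd}\,\mathbb E\sum_j\langle G_j,Z_j-Y_K^j\rangle.$$

Apply (6) with $v=G$. This is valid because (6) holds for all $v$ on every path. Two further applications of Cauchy–Schwarz bound the last display below by

$$\sqrt{1+\sigma^2}-\sigma-\frac{\lambda\|V_M(G)\|_{L^2}}{J\sqrt d}.$$

Now use (14).

For (b), let $\kappa_0$ be the right side of (10), so that $\kappa_0>1/\lambda$. Fix $0<\delta<\min(\kappa_0-1/\lambda,\,1/\lambda)$ and put $R=\lambda\sqrt d$. Independent posterior draws satisfy

$$|Z_j|/R\to1/\lambda,\qquad |Z_j-Z_{j'}|/R\to\sqrt2/\lambda\quad(j\ne j')$$

in probability. Thus $\alpha(\delta)\to0$ in (8), while $\sigma/R\to0$. The total variation error tends to zero, using at most $CJ^5/\delta^3$ steps.

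Both the output and the target have fourth moments $O(d^2)$. A maximal coupling and Cauchy–Schwarz then give $\mathcal W\to0$. ∎

*Proof of Corollary 5.* The lower bound follows from (7) and $W_2(\pi,\pi_\sigma)\le\sigma\sqrt d$.

For the upper bound, rescale to $R=1$ and fix $0<\delta<w_{M,d}$. Project $\pi$ onto $\mathbb B_{w_{M,d}-\delta}$, and round to a fixed maximal $\delta$-separated subset of that ball. This moves each point by at most $(r-w_{M,d})_++2\delta$.

Discard points of zero mass, and apply Proposition 2(ii) with $J=1$, using (5). If only one point remains, use it as the sole proposal. The total variation error relative to the noised rounded law tends to zero uniformly in the masses. Since $|Y_K|\le1+\sigma|B_1|$, the corresponding $W_2$ error also tends to zero uniformly. Let $\delta\to0$. ∎
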